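\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{How Many Rounds Matter in Adversarial Opinion Forming?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary appoints a fixed fraction, less than one half, of an $n$-vertex network as experts and misleads a fixed positive minority of them. Their opinions then spread in rounds by a majority rule. This can take linearly many rounds, and Panagiotou and Reisser showed that additional rounds may work against the adversary. For how long can the number of rounds matter? We prove that the expected fraction of vertices misled by an optimal adversary is within any fixed $\eta>0$ of its final value after $O(\sqrt n)$ rounds on every graph, and after $O(\log\Delta)$ rounds if the maximum degree $\Delta$ is at most a sufficiently small power of $n$. For small $\eta$ both orders are best possible. In particular, there are graphs on which the adversary wins by a linear margin if the process is stopped after any number of rounds between $2$ and $c\sqrt n$, and loses by a linear margin if it runs any longer.
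\end{abstract}

\section{Introduction}

A poll captures a population at one moment, while opinions keep travelling. When a product is launched, a few early users judge it first-hand, their acquaintances adopt these verdicts, and further circles of acquaintances follow. Someone who can select the early users and deceive some of them will plan with the date of the poll in mind. The pollster may hope to spoil such plans by waiting, or fear that waiting makes matters worse. We study for how long the date of the poll can make a difference.

\paragraph{The Model}
We work with the strong adversary of Alon, Feldman, Lev and Tennenholtz~\cite{Alon}. Fix $0<\mu,\delta<1/2$ and put
\[
a=(1/2+\delta)\mu,\qquad b=(1/2-\delta)\mu .
\]
Let $G$ be a graph with vertex set $V$, where $|V|=n$. A \emph{placement} is a pair $\E=(\E_0,\E_1)$ of disjoint subsets of $V$. The \emph{$1$-experts} in $\E_1$ carry the label $1$, which stands for the truth, and the \emph{$0$-experts} in $\E_0$ carry the label $0$. The adversary may choose any \emph{admissible} placement, meaning that $|\E_1|=an$ and $|\E_0|=bn$. We treat $an$, $bn$ and $n/2$ as integers.

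In each round, every unlabeled vertex with a labeled neighbour permanently adopts the more frequent label among its neighbours, using a fair coin in case of a tie. After $t$ rounds the process is stopped and every vertex that is still unlabeled uses a fair coin. We call $t\in\{1,2,\dots,\infty\}$ the \emph{horizon}. The cases $t=1$ and $t=\infty$ are the \emph{non-iterative} and the \emph{iterative} model of~\cite{Alon}. A graph is \emph{robust} at a given horizon if every admissible placement leads to a majority of $1$'s with high probability (whp), that is, with probability $1-o(1)$ as $n\to\infty$.

\paragraph{Dissemination with a Deadline}
Alon et al.\ observed that iteration can help the strong adversary, and conjectured that it never harms him. Panagiotou and Reisser~\cite{PR} disproved this for $\delta>1/6$, with a graph that is robust at horizon $\infty$ but not at horizon $1$. In their graph the second round already decides the matter. This raises the question whether the harm, or the help, can arrive arbitrarily late.

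Let $f_t(\E)$ be the expected fraction of vertices labeled $0$ at horizon $t$, and let
\[
F_t(G)=\max\{f_t(\E):\E\text{ admissible}\}.
\]
For $\eta>0$ we define the \emph{settling time}
\[
T_\eta(G)=\min\big\{t\ge 1: |F_s(G)-F_\infty(G)|\le\eta\text{ for all }s\ge t\big\}.
\]
For a fixed placement no sublinear bound is possible. If the $1$-experts occupy one end of a path and are followed by the $0$-experts, then $f_t$ grows steadily for $(1-\mu)n$ rounds. Any better bound on $T_\eta$ must therefore come from the adversary's freedom to move experts. The difficulty is that he has none to spare, and that moving even a few of them can overturn a linear number of narrow majorities.

\paragraph{Related Results}
Apart from \cite{Alon,PR}, the closest work is by Zehmakan~\cite{Zeh}, who studies the process stopped after $t$ rounds, with unlabeled vertices left out of the count. He shows that regular graphs with strong spectral expansion withstand the strong adversary for every $t$, and gives degree conditions against weaker adversaries. He also bounds the time until all vertices of a connected graph are labeled. This is at most the diameter, and whp $O(\log n)$ if the experts are chosen at random. These bounds concern the duration of the process, which can be linear in $n$ for adversarial experts. We are not aware of earlier work on the convergence of the optimal value $F_t$.

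\paragraph{Result}
We show that the worst-case settling time has order $\sqrt n$. The reason is an exchange rate between the two kinds of experts. In any graph, the adversary can release $k$ of his $0$-experts at small cost, provided that he may also withdraw somewhat more than $\sqrt{kn}$ of the $1$-experts. The withdrawn experts have to be put somewhere. If the process lasts much longer than $\sqrt n$ rounds, then there is a region that is large enough to hold them, and whose boundary is so small that the released $0$-experts can seal it off. The same $0$-experts then capture almost all vertices that would have been labeled late.

For the matching example we build a graph in which this exchange rate cannot be beaten. It has one distinguished placement. Linearly many \emph{sensors}, each of degree $\Theta(\sqrt n)$, are labeled $0$ under this placement by a margin of one vote, and a second layer of vertices amplifies any change among the sensors. A clique hangs at the end of a path of length $t$, along which the label $1$ travels. The adversary has a majority until this label arrives. To stop it he needs just one $0$-expert, but if $t\le c\sqrt n$, the path is too short to hold the $1$-experts that he would have to withdraw in return.

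\begin{theorem}\label{thm:general}
For all $0<\mu,\delta<1/2$ there are $C,c>0$ such that the following holds.
\begin{enumerate}
\item[(a)] For every graph $G$ on $n$ vertices, every $K\ge2$ and every $t\ge K\sqrt n$,
\[
|F_t(G)-F_\infty(G)|\le C/\ln K .
\]
\item[(b)] For all large $n$ and $2\le t\le c\sqrt n$ there is a graph on $n$ vertices with the following two properties. At every horizon $s>t$, including $s=\infty$, every admissible placement yields whp at most $(1/2-c)n$ labels $0$. At every horizon $2\le s\le t$, some admissible placement yields whp at least $(1/2+c)n$ labels $0$.
\end{enumerate}
\end{theorem}

Thus a form of the conjecture of Alon et al.\ survives. If $t/\sqrt n\to\infty$ and $F_t(G)\ge1/2+\eta$ for a fixed $\eta>0$, then by (a) the iterative adversary obtains a majority with probability bounded away from zero, so $G$ is not robust against him. By (b) this fails for $t=\lfloor c\sqrt n\rfloor$, whatever $\mu$ and $\delta$ are.

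One might expect sparse graphs, in which opinions travel slowly, to settle late. In fact they settle much earlier.

\begin{theorem}\label{thm:sparse}
Let $0<\mu,\delta<1/2$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is $C>0$ such that $|F_t(G)-F_\infty(G)|\le\eta$ whenever $G$ has $n$ vertices and maximum degree at most $\Delta$, where $2\le\Delta\le n^{1/C}$, and $t\ge C\ln\Delta$.
\item[(b)] There are $c,\Delta_0>0$ such that for all $\Delta_0\le\Delta\le n$ some graph $G$ with $n$ vertices and maximum degree at most $\Delta$ satisfies $F_\infty(G)-F_t(G)\ge c$ for all $1\le t\le c\ln\Delta$.
\end{enumerate}
\end{theorem}

Consequently, for every sufficiently small fixed $\eta$, the maximum of $T_\eta$ is $\Theta(\sqrt n)$ over all graphs, and $\Theta(\log \Delta)$ over graphs of maximum degree at most $\Delta$ when $\Delta_0\le\Delta\le n^{1/C}$. In graphs of bounded degree only boundedly many rounds matter. We do not determine the settling time under degree bounds that are larger powers of $n$, and we do not know whether the rate $1/\ln K$ is optimal.

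The next section starts with two facts about random graphs and some elementary properties of the process. We then prove the exchange lemma, deduce the two upper bounds, and finally analyse the two examples.

\section{Proof}

Implicit constants depend only on $\mu$ and $\delta$. We write $N(v)$ for the neighbourhood of $v$, $\partial H$ for the set of vertices outside $H$ with a neighbour in $H$, and $e(S,T)$ for the number of adjacent pairs in $S\times T$. The first lemma is a standard estimate.

\begin{lemma}\label{lem:disc}
Let $1\le D\le n$, and consider a random graph on at most $n$ vertices whose edges appear independently, each with probability at most $D/n$. Whp all vertex sets $S,T$ satisfy
\begin{equation}\label{eq:disc}
|e(S,T)-\Ex\, e(S,T)|\le5\sqrt D\,n .
\end{equation}
If so, then for every $S$ and $\lambda>0$ there are at most $10n/(\lambda\sqrt D)$ vertices $v$ for which $|N(v)\cap S|$ differs from its expectation by more than $\lambda D$.
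\end{lemma}

\begin{proof}
The variable $e(S,T)$ is a sum of independent terms with values in $[0,2]$ and has variance at most $2Dn$. By Bernstein's inequality, \eqref{eq:disc} fails with probability at most $2e^{-2n}$, and there are at most $4^n$ pairs $S,T$. For the second claim, apply \eqref{eq:disc} to the set $T$ of vertices deviating upwards, and then to the set of those deviating downwards.
\end{proof}

The second lemma is needed only for Theorem~\ref{thm:sparse}(b). Growth estimates like (ii) are known for random regular graphs, see \cite{PW} and \cite[Lemma 16]{IMM}. We give a short proof of the form that we use.

\begin{lemma}\label{lem:regular}
For every $\kappa>0$ there are $d_0,\gamma>0$ such that for every even $d\ge d_0$ and all large $N$ there is a $d$-regular graph on $N$ vertices with the following properties, where $s_j=d(d-1)^{j-1}$.
\begin{enumerate}
\item[(i)] All adjacency eigenvalues except the largest have absolute value at most $2\sqrt d$.
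\item[(ii)] If $j\ge1$ and $|S|s_j\le\gamma N$, then at least $(1-\kappa)|S|s_j$ vertices have distance exactly $j$ from $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Friedman's theorem~\cite{Fri}, for fixed $d$ the nontrivial eigenvalues of a uniformly random $d$-regular graph are whp at most $2\sqrt{d-1}+o(1)$ in absolute value. It therefore suffices to show that (ii) holds whp in the configuration model, which produces a simple graph with probability bounded away from zero~\cite{Bol}.

Fix $S$ of size $k\ge1$ and put $M_i=ks_i$ and $x_i=M_i/N$. We consider only those $i$ with $x_i\le\gamma$. In step $i$ we pair, one at a time, the unpaired half-edges of the vertices at distance $i-1$ from $S$. A pairing is a \emph{collision} if it leads to a vertex that was already discovered. Step $i$ has at most $M_i$ pairings, and at most $2M_i$ vertices are discovered by its end. For small $\gamma$, the number $c_i$ of collisions in step $i$ is thus dominated by $\mathrm{Bin}(M_i,3x_i)$. With $\theta_i=9\sqrt{x_i}+6(1+\ln s_i)/s_i$ we get
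\[
P(c_i\ge\theta_iM_i)\le\Big(\frac{3ex_i}{\theta_i}\Big)^{\theta_iM_i}\le x_i^{3k(1+\ln s_i)}\le\Big(\frac{x_i}{s_i}\Big)^{3k}=\Big(\frac kN\Big)^{3k}.
\]
There are at most $(eN/k)^k$ sets of size $k\le\gamma N$ and at most $\log_2N$ steps. So whp $c_i<\theta_iM_i$ for all $S$ and $i$. The number $n_i$ of vertices at distance $i$ from $S$ satisfies $n_1\ge M_1-2c_1$ and $n_i\ge(d-1)n_{i-1}-c_{i-1}-2c_i$. Hence
\[
n_j/M_j\ge1-3\sum_{i\le j}\theta_i=1-O\big(\sqrt\gamma+(\ln d)/d\big)\ge1-\kappa .\qedhere
\]
\end{proof}

We turn to the process. Given a placement, the \emph{margin} of a vertex $v$ is
\[
m(v)=|N(v)\cap\E_1|-|N(v)\cap\E_0|,
\]
and its \emph{depth} $\tau(v)$ is its distance from $\E_0\cup\E_1$. The vertices of depth $j$ form the \emph{layer} $L_j$, and the \emph{parents} of $v\in L_j$ are its neighbours in $L_{j-1}$. A vertex is \emph{reached} if its depth is finite and at most the horizon. A reached non-expert follows the majority of its parents. We toss one coin for each vertex in advance, and use the same coins for all placements and horizons.

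\begin{lemma}\label{lem:basic}
Fix the horizon and the coins.
\begin{enumerate}
\item[(i)] A reached vertex that is strictly closer to $\E_0$ than to $\E_1$ is labeled $0$. The same holds with $0$ and $1$ interchanged.
\item[(ii)] Turning a non-expert into a $0$-expert, or a $1$-expert into a non-expert, changes no label from $0$ to $1$. In particular, $F_t(G)\ge f_t(\E)$ whenever $|\E_0|\le bn$ and $|\E_1|\ge an$.
\item[(iii)] If $\partial H$ consists of experts, then the labels outside $H$ do not depend on the placement inside~$H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis of (i) passes from a vertex to all its parents, so (i) follows by induction on the depth.

For (ii), add a $0$-expert. A vertex whose depth drops is now either labeled $0$ by (i), or unreached both before and after the change. A reached vertex whose depth stays the same keeps all its parents. Each of its new parents has dropped in depth and is labeled $0$. Induction on the depth proves the claim about $0$-experts. By symmetry, adding a $1$-expert changes no label from $1$ to $0$, which is the claim about $1$-experts.

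In (iii), a non-expert outside $H$ has no neighbour in $H$, and every path from it to $H$ meets an expert first. So its depth and its parents are unaffected, and we use induction again.
\end{proof}

The next lemma is the main tool for both upper bounds. It says that a placement with too many $0$-experts can be imitated by an admissible one.

\begin{lemma}[Exchange]\label{lem:exchange}
There is $C_0=C_0(\mu,\delta)$ with the following property. Let $k\ge1$, $h\ge0$, $K\ge2$, let $t$ be any horizon, and let $\E$ be a placement with $|\E_0|\le bn+k$ and $|\E_1|\ge an+h$.
\begin{enumerate}
\item[(a)] If $h^2\ge Kkn$, then $F_t(G)\ge f_t(\E)-C_0/\ln K$.
\item[(b)] If $n\ge Kk$ and all degrees are at most $\Delta$, where $\Delta\ge2$, then $F_t(G)\ge f_t(\E)-C_0\ln\Delta/\ln K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $K$ is large and, by Lemma~\ref{lem:basic}(ii), that $|\E_0|\ge bn$. In both cases $k\le n/K$. Let $p=\lfloor\log_2\sqrt K\rfloor$ and let $\eps$ be one of the numbers
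\begin{equation}\label{eq:scales}
2^i\cdot\frac{20k}{bn},\qquad1\le i\le p,
\end{equation}
to be selected later. Then $\eps\le20/(b\sqrt K)\le1/16$. Depths and layers refer to $\E$ unless stated otherwise. We construct a random placement
\[
\E'=\big((\E_0\setminus R_0)\cup A,\ \E_1\setminus R_1\big).
\]
The set $R_0$ contains each vertex of $\E_0$ with probability $\eps$, and $A$ contains each vertex of $L_1$ with probability $b\eps/20$, all independently. Removing $R_1$ will protect the first layer from the loss of $R_0$, and adding $A$ will protect the deeper layers.

\emph{The first layer.} In case (b), let $R_1=\emptyset$ and call $y\in L_1$ \emph{damaged} if it has a neighbour in $R_0$. In case (a), call $y\in L_1$ \emph{damaged} if it has neighbours in $\E_0$ and all of them lie in $R_0$. A given vertex is damaged with probability at most $D\eps$, where $D=1$ in (a) and $D=\Delta$ in (b).

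In case (a) we build $R_1$ in two stages. First we include each vertex of $\E_1$ independently with probability $\sqrt\eps$. Now consider $y\in L_1$ with $n_0$ neighbours in $\E_0$ and $n_1\le n_0$ neighbours in $\E_1$, and put $g=(n_0-n_1-1)_+$. Let $\xi$ be the number of its neighbours in $R_0$ and $\zeta$ the number of its neighbours chosen in the first stage. If $y$ is undamaged, we put $(\xi-\zeta-g)_+$ of its other $n_1-\zeta$ neighbours in $\E_1$ into $R_1$. There are enough of them, because $\xi\le n_0-1\le n_1+g$. After the removal of $R_0$ and $R_1$, such a vertex $y$ still has an expert neighbour. Its margin is negative if $n_0>n_1$, and at most zero if $n_0=n_1$.

To bound $|R_1|$, we use $(\xi-\zeta-g)_+\le(2^\xi-1)2^{-\zeta-g}$ and $n_1+g\ge n_0-1$. They give
\begin{align*}
\Ex(\xi-\zeta-g)_+&\le\big((1+\eps)^{n_0}-1\big)(1-\sqrt\eps/2)^{n_0-1}\\
&\le\eps n_0\big((1+\eps)(1-\sqrt\eps/2)\big)^{n_0-1}\le\eps n_0(1-\sqrt\eps/4)^{n_0-1}\le4\sqrt\eps ,
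\end{align*}
where the last step holds since $jz(1-z)^{j-1}\le1$ for $z\in[0,1]$. Summing over $y$ and adding the first stage yields $\Ex|R_1|\le5\sqrt\eps\,n$.

\emph{The deeper layers.} For a reached non-expert $v$, let $S(v)$ be the set of vertices of $L_1$ at distance $\tau(v)-1$ from $v$. We claim that, for any outcome of the coins, if $v$ is labeled $0$ under $\E$ and no vertex of $S(v)$ is damaged, then $v$ keeps its depth and its label when $R_0$ and $R_1$ are removed.

For $v\in L_1$ this was arranged above. If $\tau(v)\ge2$, then every parent $u$ of $v$ has $S(u)\subseteq S(v)$. By induction the parents labeled $0$, of which there is at least one, keep their depths and labels. Removing experts cannot decrease a depth. So $v$ keeps its depth and acquires no new parent, and it is again labeled $0$. This proves the claim.

Adding $A$ destroys no label $0$. Moreover, if $A$ meets $S(v)$, then $v$ is labeled $0$ under $\E'$ by Lemma~\ref{lem:basic}(i). Let $\Lambda$ consist of $R_0$ and of all reached non-experts $v$ such that $S(v)$ contains a damaged vertex and is disjoint from $A$. We have shown that
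\[
f_t(\E')\ge f_t(\E)-|\Lambda|/n .
\]

\emph{The choice of $\eps$.} Since $A$ is independent of $R_0$, a vertex $v$ with $|S(v)|=s$ lies in $\Lambda$ with probability at most
\[
\min\{1,D\eps s\}\cdot e^{-b\eps s/20}.
\]
Sum this over the values \eqref{eq:scales}. The terms with $D\eps s\le1$ contribute at most $2$. Those with $b\eps s\ge20$ contribute at most $\sum_{j\ge0}e^{-2^j}<1$. There are at most $1+\log_2(20D/b)$ other terms. The sum is therefore $O(1+\ln D)$, whatever $s$ is. By averaging, we can fix $\eps$ such that
\[
\Ex|\Lambda|/n\le\eps+O\Big(\frac{1+\ln D}{p}\Big)=O\Big(\frac{1+\ln D}{\ln K}\Big).
\]
Each of $|\Lambda|,|A|,|R_1|$ exceeds five times its expectation with probability at most $1/5$. As $\Ex|R_0|\ge b\eps n\ge40k$, Chebyshev's inequality gives $P(|R_0|<b\eps n/2)\le1/10$. Take an outcome in which none of these four events occurs. Then $|R_0|-|A|\ge b\eps n/4\ge k$, and in case (a)
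\[
|R_1|\le25\sqrt\eps\,n\le25\sqrt{20/b}\;K^{1/4}\sqrt{kn}\le h .
\]
Thus $|\E_0'|\le bn$ and $|\E_1'|\ge an$, and Lemma~\ref{lem:basic}(ii) completes the proof.
\end{proof}

The additional $0$-experts will be used as follows.

\begin{lemma}\label{lem:cover}
Let $\E$ be a placement, $t<\infty$ and $Q\subseteq V$. Let $H,X$ be sets of non-experts with $\partial H\subseteq X$, and suppose that every $v\notin Q$ with $t<\tau(v)<\infty$ has distance at most $t$ from $X$. Then $\E^+=(\E_0\cup(X\setminus H),\ \E_1\cup H)$ satisfies
\[
f_{s'}(\E^+)\ge f_s(\E)-|H\cup Q|/n\qquad\text{for all horizons }s,s'\ge t .
\]
\end{lemma}

\begin{proof}
Under $\E$, a vertex with $\tau(v)\le t$ or $\tau(v)=\infty$ has the same label at horizons $s$ and $s'$. Now work at horizon $s'$ and turn $X$ into $0$-experts. By Lemma~\ref{lem:basic}(i) and (ii), no label $0$ is lost and every $v\notin Q$ with $t<\tau(v)<\infty$ is labeled $0$. By Lemma~\ref{lem:basic}(iii), filling $H$ with $1$-experts afterwards changes nothing outside $H$.
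\end{proof}

We are ready for the upper bounds. In both proofs, $(s,s')$ is either $(t,\infty)$ or $(\infty,t)$, the placement $\E$ is admissible with $f_s(\E)=F_s(G)$, and our task is to bound $F_{s'}(G)$ from below. The sets $H$ and $X$ are found by versions of two familiar devices: growing a region until its boundary is small~\cite{Awe}, and deleting a largest non-expanding set, see for instance~\cite{Kri}.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We may assume that $K$ is large. Divide the layers $L_1,L_2,\dots$ into consecutive \emph{blocks} of $\lfloor t/2\rfloor$ layers, and call a block \emph{full} if none of its layers is empty. If no block is full, then no finite depth exceeds $t$, so $f_{s'}(\E)=f_s(\E)$ and we are done.

Let $w=\lceil\sqrt{Kn}/20\rceil$ and $M=w^2/2\ge Kn/800\ge n$. A full block contains $\lfloor\sqrt K\rfloor$ disjoint runs of $4w+1$ consecutive layers. Choose the run with the fewest vertices, let $L_z$ be its middle layer, and put
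\[
y_i=\sum_{|j-z|<i}|L_j|,\qquad x_i=y_{i+1}-y_i=|L_{z-i}|+|L_{z+i}| .
\]
We claim that $y_i^2\ge Mx_i$ for some $w\le i<2w$. Otherwise, for all these $i$,
\[
\frac1{y_i}-\frac1{y_{i+1}}>\frac1{y_i}-\frac1{y_i+y_i^2/M}=\frac1{M+y_i}\ge\frac1{w^2}.
\]
Summing gives $1/y_w>1/w$. This is impossible, because the layers are nonempty and so $y_w\ge w$.

In each full block fix such an $i$. Put the layers $L_j$ with $|j-z|<i$ into $H$ and the two layers $L_{z\pm i}$ into $X$. Then $\partial H\subseteq X$ and $|H|\le n/\lfloor\sqrt K\rfloor$. The square of a sum of positive numbers is at least the sum of their squares, so
\[
|H|^2\ge M|X|\ge(K/800)\,|X|\,n .
\]
If $t<\tau(v)<\infty$, then the block preceding that of $v$ is full. Hence a shortest path from $v$ to the experts meets $X$ within $t$ steps. Apply Lemma~\ref{lem:cover} with $Q=\emptyset$, and then Lemma~\ref{lem:exchange}(a) to $\E^+$ with $k=|X|$ and $h=|H|$. This gives
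\[
F_{s'}(G)\ge F_s(G)-\frac1{\lfloor\sqrt K\rfloor}-\frac{C_0}{\ln(K/800)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(a)]
Assume that $\eta<1$. Let $\gamma=\eta/4$ and choose $\theta>0$ so small that $K=\gamma^2/(2\theta)$ satisfies $K\ge2$ and $C_0/\ln K\le\eta/2$. If $C$ is large, then $t,n\ge1/\theta$. Call a set $S$ \emph{secluded} if all its vertices have depth at least $2$ and $|\partial S|\le\theta|S|$.

Suppose first that there is a secluded set $H$ with $\gamma n\le|H|\le2\gamma n$. For some residue $i$, the layers $L_j$ with $j\ge1$ and $j\equiv i\pmod t$ contain at most $n/t$ vertices in total. Let $X$ consist of these layers and $\partial H$. Then $|X|\le2\theta n$, and Lemma~\ref{lem:cover} applies with $Q=\emptyset$. Lemma~\ref{lem:exchange}(a) with $k=2\theta n$ and $h=\gamma n$ yields $F_{s'}(G)\ge F_s(G)-2\gamma-\eta/2=F_s(G)-\eta$.

Otherwise let $Q$ be a largest secluded set of size at most $2\gamma n$, possibly empty. Then $|Q|<\gamma n$. Let $v\notin Q$ with $t<\tau(v)<\infty$, and let $B_i$ be the ball of radius $i$ around $v$ in $G-Q$. For $i<t$ all vertices of $B_i$ have depth at least $2$, and
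\[
\partial(Q\cup B_i)\subseteq\partial Q\cup(B_{i+1}\setminus B_i).
\]
By the choice of $Q$, we must have $|B_{i+1}|>(1+\theta)|B_i|$ as long as $i<t$ and $|B_i|\le\gamma n$. So $B_t$, which contains no expert, has at least $M=\min\{\gamma n,(1+\theta)^t\}$ vertices.

Select each non-expert independently with probability $M^{-1/2}$, and then add every such $v$ whose ball $B_t$ was missed. The resulting set has expected size at most $n(M^{-1/2}+e^{-\sqrt M})\le2n/\sqrt M$. Hence Lemma~\ref{lem:cover} applies with $H=\emptyset$ and some $X$ of size at most $2n/\sqrt M$. Lemma~\ref{lem:exchange}(b) gives
\[
F_{s'}(G)\ge F_s(G)-\gamma-\frac{C_0\ln\Delta}{\ln(\sqrt M/2)} .
\]
Since $M\ge\min\{\gamma\Delta^C,\Delta^{C\ln(1+\theta)}\}$, the last fraction is at most $\eta/2$ for large $C$.
\end{proof}

It remains to construct the examples. For both of them we put
\[
r=b/a,\qquad\rho=(1+r)/2,\qquad\omega=(1-r)/2=\rho-r=1-\rho .
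\]
We begin with the graph $G$ for Theorem~\ref{thm:general}(b). Choose $0<\sigma<r$ so small that
\begin{equation}\label{eq:sigma}
3\sigma<1/2-\mu\qquad\text{and}\qquad 3\sigma+(1-r+\sigma)a/2<a-b ,
\end{equation}
which is possible because $(1-r)a=a-b$. Let $\beta=\omega^2\sigma^2/10^4$. Let $q\ge\sqrt n$ be a prime with $q=(1+o(1))\sqrt n$, let $\ell=\lfloor\sigma\sqrt n\rfloor$, and let $\ell'$ be the largest even integer not exceeding $\rho\ell$. Assume that $2\le t\le\omega\ell/120$. The vertex set is divided into eight parts, of sizes
\begin{gather*}
|I|=an,\qquad|O|=bn,\qquad|Y|=|P|=\ell q,\qquad|U|=t-1,\qquad|B|=(\beta+o(1))n,\\
|Z|=(1/2-b-2\sigma-\beta/4+o(1))n,\qquad|J|=(1/2-a-3\beta/4+o(1))n ,
\end{gather*}
where $|Z|$ and $|J|$ are multiples of $q$. By \eqref{eq:sigma} we have $|Z|\ge|I|$ and $|J|\ge\ell q$. The vertices of $Y$ are the sensors, and the \emph{distinguished placement} is $\E_0=O$, $\E_1=I$. There are three kinds of edges.

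\emph{The core.} The set $I\cup O\cup J\cup Z$ is called the core. All pairs in it are adjacent, except that between $I$ and $Z$ we take a random bipartite graph with edge probability $r-\sigma$. We fix an outcome satisfying Lemma~\ref{lem:disc} with $D=n$. The idea of joining two parts with density just below $b/a$, so that the adversary can win either of them but not both, is taken from~\cite{PR}.

\emph{The path.} Let $u_0\in J$ and $U=\{u_1,\dots,u_{t-1}\}$. We add the path $u_0u_1\dots u_{t-1}$ and make $B\cup\{u_{t-1}\}$ a clique.

\emph{The sensor edges.} Here we adapt the classical finite-field construction of graphs without $4$-cycles~\cite{Bro,ERS}. A \emph{column} is a set of $q$ vertices indexed by $\mathbb F_q$. Partition each of $Y,P,J,Z$ into columns, and choose $\lfloor an/q\rfloor$ disjoint columns in $I$. For the moment let $O$ consist of $k=\lceil bn/q\rceil$ columns. There are at most $q$ columns, so we can name them by distinct elements of $\mathbb F_q$. We \emph{link} pairs of columns as follows.
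\begin{itemize}
\item Every $Y$-column is linked to all $k$ of the $O$-columns and to exactly $k-1$ of the $I$-columns. The latter links are spread as evenly as possible over the $I$-columns.
\item The links among the $Y$-columns form an $\ell'$-regular graph, and those between $Y$-columns and $P$-columns form an $\ell'$-regular bipartite graph.
\item Every $J$-column and every $Z$-column is linked to exactly $\ell'$ of the $Y$-columns.
\item Every $P$-column is linked to exactly $\ell'-1$ of the $J$-columns.
\end{itemize}
If the columns $i$ and $j$ are linked, then vertex $u$ of column $i$ is joined to vertex $v$ of column $j$ when $u+v=ij$. So each link yields a perfect matching. With respect to these edges, two vertices of one column have no common neighbour. Vertices $u,u'$ of different columns $i,i'$ have at most one, since $u-u'=(i-i')j$ determines $j$. Finally, to give $O$ exactly $bn$ vertices, we choose $kq-bn<q$ disjoint pairs of vertices, each pair inside one $O$-column, and merge each pair into a single vertex.

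Write $w(u)=|N(u)\cap Y|$. The graph $G$ has the following properties.
\begin{enumerate}
\item[(G1)] Every sensor has $k$ neighbours in $O$, $k-1$ in $I$ and $\ell'$ in $P$.
\item[(G2)] Every vertex of $P$ has $\ell'$ neighbours in $Y$, $\ell'-1$ in $J$ and no others. No vertex has more than $\ell$ neighbours in $P$.
\item[(G3)] We have $w\in\{\ell,2\ell\}$ on $O$, $w\le(r+o(1))\ell$ on $I$, $w=\ell'$ on $J\cup Z\cup Y\cup P$, and $w=0$ on $U\cup B$.
\item[(G4)] Any two vertices have at most four common neighbours in $Y$. Any two sensors have at most one common neighbour in $P$.
\end{enumerate}
Theorem~\ref{thm:general}(b) follows from the next two lemmas. We first show that the adversary loses at late horizons.

\begin{lemma}\label{lem:robust}
At every horizon $s>t$, every admissible placement in $G$ yields at most $(1/2-\beta/4+o(1))n$ labels $0$, with probability $1-e^{-\Omega(\sqrt n)}$.
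\end{lemma}

\begin{proof}
Call a non-expert \emph{misled} if it is labeled $0$. At most $3\sigma n$ vertices lie outside the core. So every non-expert in $O\cup J$ has margin at least $(a-b-3\sigma)n>0$ and is labeled $1$ in the first round.

One of $I$ and $Z$ contains at most $an/2$ of the $1$-experts. By Lemma~\ref{lem:disc} and \eqref{eq:sigma}, all but $o(n)$ non-experts of the other set have margin at least
\[
\big(a-b-3\sigma-(1-r+\sigma)a/2-o(1)\big)n>0 .
\]
Hence at most $|Z|+o(n)$ vertices of the core are misled. Since
\[
bn+|Z|+|Y|+|P|+|U|+|B|=(1/2+3\beta/4+o(1))n ,
\]
it suffices to find $(\beta-o(1))n$ vertices of $Y\cup P\cup B$ that are not misled.

If $|B\cap\E_1|\ge|B\cap\E_0|+2$, then no vertex of $B$ is misled. The same holds if $\E_0=O$. Indeed, in that case $u_0$ has label $1$ and depth at most $1$, the set $U\cup B$ contains no $0$-expert, and all its vertices have depth at most $t+1\le s$. By induction on the depth they are all labeled $1$. We may therefore assume that
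\begin{equation}\label{eq:assume}
\E_0\ne O\qquad\text{and}\qquad|B\cap\E_1|\le|B\cap\E_0|+1 .
\end{equation}
Let $x_0=|\E_0\setminus O|$, $x_1=|\E_1\setminus I|$ and $x=x_0+x_1$. The set $M=(\E_0\triangle O)\cup(\E_1\triangle I)$ has at most $2x$ elements. Call a sensor \emph{alerted} if it has an expert neighbour and nonnegative margin. An alerted non-expert whose coin shows $1$ is labeled $1$ in the first round. By (G1), every sensor has margin $-1$ under the distinguished placement.

\emph{Case 1: $x\le\ell/30$.} Pick $u\in O\setminus\E_0$. It is adjacent to at least $\ell$ sensors. By (G4), at most $8x$ of them have another neighbour in $M$, and at most $x$ of them are experts. The others, at least $0.7\ell$ in number, are alerted non-experts. By the Chernoff bound, with probability $1-e^{-\Omega(\ell)}$ some $j=\lfloor\ell/4\rfloor$ of them are labeled $1$ in the first round. By (G1) and (G4), and since $\ell'\ge\ell/2$, these have at least
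\[
j\ell'-j^2/2\ge\ell^2/12
\]
neighbours in $P$. There are at most $x$ experts in $Y\cup J$, so by (G2) at most $x\ell\le\ell^2/30$ vertices of $P$ have an expert neighbour. Discard those, which leaves at least $\ell^2/20\ge\beta n$ vertices. Each of them is either an expert or labeled in the second round. In the latter case it sees the label $1$ on its $\ell'-1$ neighbours in $J$ and on at least one of its $\ell'$ neighbours in $Y$. So none of them is misled.

\emph{Case 2: $x>\ell/30$.} Let $h_i=|\E_i\cap(U\cup B)|$. By \eqref{eq:assume} we have $h_1-h_0\le t\le\omega x/4$. Comparing with the distinguished placement and using (G3), we obtain
\begin{align*}
\sum_{y\in Y}(m(y)+1)&=\sum_{u\in\E_1\setminus I}w(u)-\sum_{u\in I\setminus\E_1}w(u)+\sum_{u\in O\setminus\E_0}w(u)-\sum_{u\in\E_0\setminus O}w(u)\\
&\ge\ell'(x_1-h_1)-(r+o(1))\ell x_1+\ell x_0-\ell'(x_0-h_0)\\
&\ge(3\omega/4-o(1))\,\ell x .
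\end{align*}
A sensor without expert neighbours contributes $1$ to this sum. It has $k$ neighbours in $O\setminus\E_0$, so there are at most $2\ell x_0/k=O(x)$ such sensors. Every other sensor that is not alerted contributes at most $0$. Thus the alerted sensors contribute at least $\omega\ell x/2$. On the other hand $|m(y)+1|\le2|N(y)\cap M|$, so (G3) and (G4) give
\[
\sum_{y\in Y}(m(y)+1)^2\le4\big(2\ell|M|+4|M|^2\big)\le16\ell x+64x^2\le544x^2 .
\]
By the Cauchy--Schwarz inequality, at least $\omega^2\ell^2/2176$ sensors are alerted. With probability $1-e^{-\Omega(n)}$ the coins of at least a third of them show $1$. These are more than $\beta n$ sensors, and none of them is misled.
\end{proof}

\begin{lemma}\label{lem:nonrobust}
At every horizon $2\le s\le t$, the distinguished placement in $G$ yields whp at least $(1/2+\beta/4-o(1))n$ labels $0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:disc}, all but $o(n)$ vertices of $Z$ have margin $(r-\sigma)an-bn+o(n)<0$. In the first round, all of $Y$ is labeled $0$ and all of $J$ is labeled $1$. By (G2), all of $P$ is labeled $0$ in the second round. The vertices of $B$ have depth $t+1$ and so use their coins. Whp the number of labels $0$ is therefore at least
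\[
bn+|Z|+|Y|+|P|+|B|/2-o(n)=(1/2+\beta/4-o(1))n .\qedhere
\]
\end{proof}

In the sparse example, a single $0$-expert eventually captures half of the graph. We show that every attempt to speed this up is costly.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(b)]
Put $\kappa=\omega/3$, $\nu=(1/2-\mu)/2$ and $N=n/2$. Let $B$ be a graph on $N$ vertices as in Lemma~\ref{lem:regular}, where $\gamma\le\nu$ and the constant $d$ is so large that
\[
(d-1)/(d-2)\le1+\kappa\qquad\text{and}\qquad2\mu+4/(\kappa^2d)<1 .
\]
Then $B$ is connected, and a ball of radius $j$ in $B$ has at most $(1+\kappa)s_j\le2s_j$ vertices. We take $\Delta_0$ large in terms of these constants, and consider any $t\ge1$ with $2s_t\le\Delta^{1/16}$. This covers all $t\le c\ln\Delta$ if $c$ is small.

Let $D=\Delta-1$ and $\eps=D^{-1/4}$. The other $N$ vertices form a set $A=I\,\dot\cup\,W$ with $|I|=an$. Join pairs inside $I$ and pairs inside $W$ with probability $D/n$, and pairs between $I$ and $W$ with probability $(r-\eps)D/n$, independently. Fix an outcome satisfying \eqref{eq:disc}. The set $T$ of vertices of degree greater than $D$ satisfies
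\[
D|T|\le e(T,A)\le D|T|/2+5\sqrt D\,n ,
\]
so $e(T,A)\le10\sqrt D\,n$. Delete all edges meeting $T$. Then \eqref{eq:disc} still holds with $25$ in place of $5$. Finally, add one edge from a vertex $w^*\in W$ to a vertex $v^*\in B$. The resulting graph $G$ has maximum degree at most $\Delta$.

Given a placement, let $\bar m(v)$ be the expected margin of $v\in A$ in the original random graph on $A$. As in Lemma~\ref{lem:disc}, for every placement all but $O(n/(\eps\sqrt D))=O(\eps n)$ vertices $v\in A$ satisfy
\begin{equation}\label{eq:margin}
|m(v)-\bar m(v)|\le a\eps D/2 .
\end{equation}
Take $\E_1=I$ and $w^*\in\E_0\subseteq W$. Then every non-expert in $W$ has $\bar m(v)=-a\eps D$, and at horizon $\infty$ all of $B$ is labeled $0$. Hence $F_\infty(G)\ge1-a-O(\eps)$.

It now suffices to show that at horizon $t$, under every admissible placement, the expected number of non-experts labeled $1$ is $\Omega(n)$. This gives $F_t(G)\le1-a-\Omega(1)$, and the theorem follows as $\Delta_0$ is large. Each of $A$ and $B$ contains at least $2\nu n$ non-experts. Let $k_i=|\E_i\cap B|$. Every path from $A$ to $B$ passes through $v^*$, so at most $(k_0+1)(1+\kappa)s_j$ vertices of $B$ lie within distance $j$ of $\E_0$.

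If $2(k_0+1)s_t\le\nu n$, then at least $\nu n$ non-experts have distance more than $t$ from $\E_0$. Each of them is labeled $1$ or uses its coin, and we are done. So assume that
\begin{equation}\label{eq:many}
2(k_0+1)s_t>\nu n .
\end{equation}
In particular $k_0>\nu n\Delta^{-1/16}-1\ge\sqrt\eps\,n$.

\emph{Case 1: $k_0\ge\rho k_1$.} Every non-expert $v\in A$ has
\[
\bar m(v)\ge\frac Dn\big((r-\eps)(an-k_1)-(bn-k_0)\big)\ge\frac Dn\big((1-r/\rho)k_0-\eps n\big)\ge\eps D .
\]
By \eqref{eq:margin}, all but $O(\eps n)$ of these vertices are labeled $1$.

\emph{Case 2: $k_0<\rho k_1$ and $k_1d\le\gamma N$.} Let $j\ge1$ be maximal with $k_1s_j\le\gamma N$. Then $k_1s_j>\gamma N/d$. Also $j<t$, because $k_1\ge k_0+1$ and \eqref{eq:many} give $k_1s_t>\nu N$. By Lemma~\ref{lem:regular}(ii), the number of vertices of $B$ at distance exactly $j$ from $\E_1\cap B$ and more than $j$ from $\E_0$ is at least
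\[
(1-\kappa)k_1s_j-(\rho k_1+1)(1+\kappa)s_j\ge\kappa k_1s_j-\Delta^{1/16}=\Omega(n).
\]
They are non-experts, and they are labeled $1$ by Lemma~\ref{lem:basic}(i).

\emph{Case 3: $k_0<\rho k_1$ and $k_1d>\gamma N$.} Let $x=(k_0+k_1)/N$, so that $\gamma/d\le x\le2\mu$. Consider the margin of a uniformly random vertex of $B$, ignoring the edge $w^*v^*$. Its mean is $d(k_1-k_0)/N\ge\kappa dx$, and by Lemma~\ref{lem:regular}(i) its variance is at most $4dx$. By Cantelli's inequality it is positive with probability at least
\[
\frac{(\kappa dx)^2}{(\kappa dx)^2+4dx}\ge\frac{x}{2\mu+4/(\kappa^2d)} .
\]
This exceeds $x$, the fraction of experts in $B$, by a positive constant. So $\Omega(n)$ non-experts are labeled $1$ in the first round.
\end{proof}

\end{document}
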